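# Does the Supervisor Need to See Every Incident? Sharp Information Loss under Turbulent AI Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a supervisor see every incident of an AI agent in order to delegate well, and what is lost when some incidents are silent? In the model of Yan et al. (2026), incidents excite further incidents, raise the volatility of the project, and are all logged. We remove the log of action incidents and let a supervisor who knows the model sample the project every $\Delta$ time units. Volatility reveals the missing incidents, but checking effort suppresses this signal along with the risk. Let $\delta\le 1/2$ be the fraction of excitation that survives maximal effort, and set

$$\psi=\frac{\Delta\,\log(3+\delta^2/\sqrt\Delta)}{\delta^2+\sqrt\Delta}.$$

For Lipschitz models with bounded noise coefficients, in which an action incident raises volatility at once, we reconstruct the log with integrated error $O(\psi)$ while suspending checking for time $O(\psi)$. If the project is also affine and the recommendation error is a function of the log, the value lost is $O(\psi)$. For such projects, from a Human start, we prove a matching lower bound over all policies whenever full effort is strictly optimal in a situation where one more incident would change the decision. This occurs in an affine version of the numerical example of Yan et al. with a small handoff fee. There the loss has order $\Delta\log(1/\Delta)$ for fixed $\delta>0$ and order $\sqrt\Delta$ for $\delta\le\Delta^{1/4}$.

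## 1 Introduction

Yan et al. (2026) study a project that alternates between human direction and autonomous AI operation. Incidents follow a two-type Hawkes process. A state incident damages the project directly, while an action incident corrupts the AI's recommendation. Their Theorem A.11 bounds the loss from not observing the recommendation error. Both that theorem and their learning method assume that every incident is recorded when it occurs.

The assumption is strongest for action incidents under human control. Such an incident causes no jump in the project, and the recommendation it corrupts is not displayed. This leads to the question studied here:

> *How close to the full-information value can a supervisor come when nobody reports action incidents?*

**Turbulence as a signal.** The distinctive feature of the model is that project volatility increases with incident intensity. Yan et al. treat this turbulence as a cost. It is also a measurement, since a silent incident changes the variance of the increments that follow it.

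**Checking masks the signal.** Effort $e$ multiplies excitation by $1-e$, so each sample carries information of order $(1-e)^2$ about a silent incident. At full effort it carries none. This case is common in the experiments of Yan et al.: in their high-cost configuration, effort is at least $0.999$ during about 17% to 23% of Human time (their Appendix B.7). To learn whether control can be returned, the supervisor may have to stop checking for a moment.

**Contributions.** (i) An algorithm that reconstructs the missing log at rate $\psi$, for nonlinear Lipschitz dynamics with noisy recommendations and an immediate volatility response (Theorem 4.1). (ii) A value loss of $O(\psi)$ for affine projects whose recommendation error is determined by the log. For other projects, under a verification hypothesis, an analogue of Theorem A.11 with an additional $O(\sqrt\Delta)$ (Theorem 4.3). (iii) Lower bounds in the affine class, under conditions on the full-information solution. They show that $\psi$ cannot be improved, and that both turbulence and, for small $\delta$, reductions of effort are necessary (Theorem 4.5). (iv) An explicit example in which the loss has exact order $\psi$, uniformly in $\delta$ (Theorem 4.6).

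Section 2 reviews earlier work, Section 3 sets up the problem, Section 4 states the results, and Section 5 discusses their limits. The appendices contain the proofs.

## 2 Related Work

**Hawkes-driven control.** Khabou and Talbi (2025) and Bielecki et al. (2026) approximate controlled Hawkes jump-diffusions with exponential filters. Acero et al. (2026) bound the regret of filtered policies in market making. Yan et al. (2026) add regime switching and intensity-dependent volatility. These methods compress an observed event history, whereas part of ours must be inferred.

**Filtering and costly change detection.** An error of order $\epsilon\log(1/\epsilon)$ is classical in passive filtering of slowly switching Markov chains (Khasminskii and Zeitouni, 1996). Banerjee and Veeravalli (2012) and Dalang and Shiryaev (2015) detect a single change from costly observations. Closest to our algorithm, Lubenia and Banerjee (2025, 2026) alternate between a cheap, weak experiment and a costly, strong one. The optimality results of their 2025 paper fix the experiments and a positive budget fraction, and let the false-alarm rate vanish. In our problem the weak signal and the affordable fraction of strong experiments can vanish together. Changes also recur, and each detection error alters the null hypothesis of later tests.

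**Exploration and oversight.** Square-root losses arise when the preferred action gives no feedback, as in apple tasting (Helmbold et al., 2000) and switching bandits (Garivier and Moulines, 2011). Our lower bound adapts the blockwise change of measure of Lai (1998) and of Garivier and Moulines. Our cosine statistic is that of Todorov and Tauchen (2012). Cho and Sun (2026) give lower bounds on the expert evaluations needed before delegation.

The two extreme rates thus have precedents in other problems. To our knowledge, the uniform law between them, its threshold $\delta\asymp\Delta^{1/4}$, and the guarantees for control with hidden Hawkes incidents are new.

## 3 From a silent incident to a delegation decision

### 3.1 Running example: is it safe to hand control back?

A coding agent has made a false claim about its build environment. A human is directing the work and checking it closely. As the effect of the error fades, returning control becomes attractive, unless the agent has meanwhile proposed an invalid tool call. Close checking keeps the project calm in either case, so the calm says little about which case holds.

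### 3.2 Dynamics and objective

We use the model of Yan et al., with the effort mechanism of their experiments. The regime is $I_t=0$ in Human mode and $I_t=1$ in AI mode. For $\delta\in[0,1/2]$, a control $u=(a,e,\nu)$ belongs to

$$U=[0,1]\times[0,1-\delta]\times[0,\bar\nu].$$

Their experiments take $\delta=0$. Handoffs occur at rate $\nu_t$. The effective action and effort $(\alpha_t,\bar e_t)$ equal $(a_t,e_t)$ in Human mode. In AI mode they equal $(\operatorname{clip}_{[0,1]}(a^*(t,X_{t-})+R_{t-}),\varepsilon)$, where $\varepsilon\in[0,1/2]$.

State and action incidents $N=(N^S,N^A)$, project quality $X$, and recommendation error $R$ satisfy

$$
\begin{aligned}
\lambda^i_t&=\mu_i+(1-\bar e_t)\sum_{j\in\{S,A\}}\int_{(0,t)}\phi_{ij}(t-s)\,dN^j_s,\qquad L_t=\lambda^S_t+\lambda^A_t,\\
dX_t&=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW^\circ_t+\gamma(L_t)\,dW^{\rm AI}_t-M^S\,dN^S_t,\\
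dR_t&=-\theta_0R_t\,dt+\varsigma(L_t)\,dW^R_t-M^A\,dN^A_t.
\end{aligned}
$$

The history starts empty, $R_0=0$, and $(X_0,I_0)$ is fixed. As in Brémaud and Massoulié (1996), incidents and handoffs are the points of planar Poisson measures $\Pi^S,\Pi^A,\Pi^{\rm sw}$ lying below the corresponding rates. These measures, the marks and the Brownian motions are independent. Together with an independent random seed they generate the filtration $(\mathcal F_t)$.

The objective is

$$J(\pi)=\mathbb E\Big[g(X_T)+\int_0^T\Big(f(X_t)-c_{I_t}(\alpha_t,\bar e_t)-\frac\kappa2\nu_t^2-\chi\nu_t\Big)dt-\frac\eta2[X]_T\Big],$$

where the handoff fee $\chi$ is written in compensated form. Let $V$ be the supremum of $J$ over predictable controls. Write $\bar\mu=\mu_S+\mu_A$, $\varphi_j=\phi_{Sj}+\phi_{Aj}$, and $|\cdot|$ for the $\ell^1$ norm of a count vector.

**Assumption 3.1 (Regularity and turbulence).**

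*(i) The baselines $\mu_j$ are positive. The kernels are nonnegative and Lipschitz on $[0,T]$. The maps $b,\sigma,\gamma,\varsigma,a^*,f,g,c_0,c_1$ are Lipschitz. The marks and $\sigma,\gamma,\varsigma$ are bounded, and $\inf\gamma>0$.*

*(ii) We have $\varphi_A(0)>0$. For some $c>0$ and $q\ge0$, $\gamma'(L)\ge c(1+L)^{-q}$ for almost every $L\ge0$.*

The functional forms used by Yan et al. satisfy this with $q=2$, for any Lipschitz $a^*$. The sharp value bounds concern the following subclass.

**Assumption 3.2 (Affine project).** *We have $f(x)=f_0x$, $g(x)=g_0x$, $b=a-\beta x$, $\sigma=\sigma(a)$ and $a^*=a^*(t)$. Moreover $\varsigma=0$ and $M^A$ is constant, so $R$ is a function of the incident history.*

### 3.3 Information available to the supervisor

Let $T/\Delta$ be an integer and $t_k=k\Delta$. A grid policy chooses $u_k$ at $t_k$ and holds it during *step $k$*, the interval $(t_k,t_{k+1}]$. The policy is *blind* if $u_k$ is a Borel function of the seed and of $O_0,\dots,O_k$, where

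$$O_k=\big(X_{t_k},\ I_{t_k},\ N^S_{t_k},\ I_{t_k}(a^*(t_k,X_{t_k})+R_{t_k})\big).$$

State incidents, which appear as jumps of the project, are therefore still counted. A *logged* policy also receives $N^A_{t_k}$. The optimal values satisfy $V^{\rm blind}_\Delta\le V^{\rm log}_\Delta\le V$. Put

$$\rho=\frac{\delta^2}{\sqrt\Delta},\qquad \psi=\psi(\Delta,\delta)=\sqrt\Delta\,\frac{\log(3+\rho)}{1+\rho}.$$

All bounds below hold for $\Delta\le\Delta_0$. The positive constants $c,C,\Delta_0$ depend on the data in the hypotheses, but not on $\Delta$, $\delta$ or the policy. The values of $c$ and $C$ may change between occurrences.

## 4 Delegating without the action log

### 4.1 Watch and probe: from project quality to incidents

The supervisor maintains a right-continuous estimate $\widehat N$, updated at grid times. Once $u_k$ is chosen, the supervisor knows $\ell_k=1-\bar e_{t_k+}\ge\delta$ and $\sigma_k=\sigma(t_k,X_{t_k},\alpha_{t_k+})$. Define

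$$
F_k(y)=\exp\Big(-\frac{\sigma_k^2+\gamma(\bar\mu+\ell_ky)^2}{2}\Big),\quad
\widehat H_k=\sum_j\int_{(0,t_k]}\varphi_j(t_k-s)\,d\widehat N^j_s,\quad
Y_k=\cos\frac{X_{t_{k+1}}-X_{t_k}}{\sqrt\Delta}.
$$

The number $F_k(\widehat H_k)$ predicts $Y_k$, and an unrecorded incident lowers the mean of $Y_k$. Assumption 3.1 gives $-F_k'(y)\ge c\,\ell_k(1+y)^{-q}$ almost everywhere. We can therefore fix $\omega_0\in(0,1]$ such that, with $\omega_n=\omega_0(1+n)^{-q}$,

$$F_k(y)-F_k(y+\varphi_A(0))\ge4\omega_n\ell_k\qquad\text{for }0\le y\le n\max_j\|\varphi_j\|_\infty.\tag{1}$$

**Algorithm 1 (Watch and probe).** The input is a rule that proposes an $\mathcal F_{t_k}$-measurable control at each $t_k$. Start with $\widehat N=0$ and repeat the following *cycle* until time $T$.

1. Set $n=|\widehat N|$, $m_n=\lceil4\omega_n^{-2}\psi/\Delta\rceil$ and $m_n'=\lceil12\omega_n^{-2}\log(1/\Delta)\rceil$. Set the score to zero.
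2. In the first $m_n$ steps, *watch*: apply the proposed control. In later steps, *probe*: apply it with $e$ replaced by $0$.
3. After each step $k$, add $\xi_k=z_k(F_k(\widehat H_k)-Y_k-2z_k)$ to the score, where $z_k=\omega_n\ell_k$.
4. Then end the cycle if one of the following applies, checked in this order.
   - The count $N^S$ has increased. Copy it to $\widehat N^S$.
   - At least $m_n$ steps have been made and the score is below $-2$. The cycle is *dismissed*.
   - Exactly $m_n+m_n'$ steps have been made. *Declare* an incident by adding one to $\widehat N^A$.

Let $\Theta$ be the total probing time, $D_t=\int_0^t|N_s-\widehat N_s|\,ds$, and $D=D_T$.

**Theorem 4.1 (Reconstruction).** *Under Assumption 3.1, for every proposal rule,*

$$\mathbb E\big[(D\wedge T+\Theta)^2\big]\le C\psi^2.$$

The threshold has a simple informal explanation. A watch of duration $w$ delays detection by about $w$ and gathers information $w\delta^2/\Delta$. Needless probes then take total time about $(\Delta/w)\exp(-w\delta^2/\Delta)$. Without the exponential factor, the best $w$ is $\sqrt\Delta$. At that scale the factor matters only when $\delta^2\gtrsim\sqrt\Delta$.

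### 4.2 How much value can be recovered?

A *log* $h$ is a finite multiset of typed incident times. Write $|h|$ for its size, $h_s$ for its count vector up to time $s$, and $d(h,h')=\int_0^T|h_s-h'_s|\,ds$. Two logs are *comparable* if they have the same number of points of each type.

**Definition 4.2 (Regular Hamiltonian).** *Let $\mathcal H(t,i,x,r,h;u)$ be Borel and continuous in $u$, with gap $\mathcal G=\max_u\mathcal H-\mathcal H$. We call $\mathcal H$ a regular Hamiltonian if the following hold for some $q',L_X,L_R\ge0$.*

*(i) For every control $\pi$,*

$$V-J(\pi)=\mathbb E\int_0^T\mathcal G(t,I_t,X_t,R_t,N|_{[0,t]};\pi_t)\,dt.\tag{2}$$

*(ii) We have $|\mathcal H|\le C(1+|x|+|r|+|h|)^{q'}$.*

*(iii) For comparable logs $h$ on $[0,t]$ and $h'$ on $[0,t']$,*

$$
\begin{aligned}
|\mathcal H(t,i,x,r,h;u)&-\mathcal H(t',i,x',r',h';u)|\le L_R|r-r'|\\
&+C(1+|x|+|x'|+|r|+|h|)^{q'}\big(L_X|x-x'|+|t-t'|+d(h,h')\big).
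\end{aligned}
$$

This is a verification hypothesis like Assumption A.8 of Yan et al. It requires Lipschitz dependence on time, quality and the log, in addition to their requirement on $r$. For affine projects we prove it.

**Theorem 4.3 (Value bound).** *Let Assumption 3.1 hold.*

*(a) Suppose a regular Hamiltonian exists. For any Borel estimators $\widehat R_k$ based on $O_0,\dots,O_k$, some blind policy $\pi$ satisfies*

$$V-J(\pi)\le C\psi+C(L_X+L_R)\sqrt\Delta+2L_R\Delta\sum_k\mathbb E^\pi|R_{t_k}-\widehat R_k|.$$

*(b) Under Assumption 3.2, with no verification hypothesis,*

$$V-V^{\rm log}_\Delta\le C\Delta,\qquad V-V^{\rm blind}_\Delta\le C\psi.$$

The last term in (a) corresponds to the bound of Yan et al. The other two are $O(\sqrt\Delta)$ for every $\delta$.

### 4.3 Can any policy do better?

Under Assumptions 3.1(i) and 3.2, Lemma B.1 constructs a regular Hamiltonian that does not depend on $(x,r)$. We write its gap as $\mathcal G(t,i,h;u)$.

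**Definition 4.4 (Decision window).** *Let $0<T_0<T_1\le T$ and $\vartheta>0$. Let $\mathcal B$ be a Borel set of logs on $[0,T_0]$, of size at most $n_0$, with positive probability under the Poisson process of rates $(\mu_S,\mu_A)$. These data form a decision window if*

$$\mathcal G(t,0,h;u)+\mathcal G(t,0,h+(s,A);u)\ge2\vartheta\tag{W}$$

*for all $h\in\mathcal B$, $u\in U$ and $T_0\le s\le t\le T_1$. The window is masked if, for the same $h,u,t$,*

$$\mathcal G(t,0,h;u)\ge\vartheta(1-\delta-e)^2.\tag{M}$$

Condition (W) says that one more action incident changes the correct decision. Condition (M) says that maximal effort is strictly optimal before that incident.

**Theorem 4.5 (Lower bounds).** *Let Assumptions 3.1(i) and 3.2 hold, let $I_0=0$, and suppose there is a decision window.*

*(a) We have $V-V^{\rm blind}_\Delta\ge c\Delta\log(1/\Delta)$.*

*(b) If the window is masked, then $V-V^{\rm blind}_\Delta\ge c\psi$.*

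*(c) Suppose a blind policy $\pi$ chooses $e_k=1-\delta$ at grid times in $[T_0,T_1]$ whenever $N|_{[0,T_0]}\in\mathcal B$ and no handoff has occurred. Then $V-J(\pi)\ge c\min\{1,\Delta/\delta^2\}$, where the minimum is $1$ if $\delta=0$.*

*(d) If $\gamma$ is constant, then $V-V^{\rm blind}_\Delta\ge c$.*

### 4.4 Does masking occur in a concrete model?

Take the parameters in Appendix B.1 of Yan et al., with their target power-law kernel and the effort cap $1-\delta$. Make three changes:

- Drop the $\tanh$ terms from the rewards, and use the corresponding nominal recommender.
- Set $\varsigma=0$ and replace $M^A$ by its mean.
- Use a small handoff fee $\chi$.

Appendix D lists all the values.

**Theorem 4.6 (Exact order of the loss).** *There is $\chi_0>0$ such that, for $0<\chi\le\chi_0$, this model has a masked decision window that is the same for all $\delta\in[0,1/2]$. From a Human start,*

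$$c\,\psi(\Delta,\delta)\le V^{\rm log}_\Delta-V^{\rm blind}_\Delta\le V-V^{\rm blind}_\Delta\le C\,\psi(\Delta,\delta).$$

The table collects the losses in this example. Each is measured against $V$ for the same $\delta$.

| Supervisor | Order of the loss |
|---|---|
| Best logged | at most $\Delta$ |
| Best blind, $\delta>0$ fixed | $\Delta\log(1/\Delta)$ |
| Best blind, $\delta\ge\Delta^{1/4}$ | $\Delta\delta^{-2}\log(3+\delta^2/\sqrt\Delta)$ |
| Best blind, $\delta\le\Delta^{1/4}$ | $\sqrt\Delta$ |
| Blind, maximal effort for half a time unit after each recorded state incident | at least $\min\{1,\Delta/\delta^2\}$ |

At $\delta=0$, the last supervisor loses a constant however fast the project is sampled. Suspending the checks for an expected total time $O(\sqrt\Delta)$, as Algorithm 1 does, is enough to make the loss vanish.

## 5 Conclusion

Under our assumptions, turbulence can replace the log of action incidents. For affine projects with a masked decision window, the price from a Human start has exact order $\psi$. When checking is nearly perfect, attaining that price requires occasional reductions of effort.

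The results are asymptotic, so they do not quantify the loss at the interval $\Delta=0.05$ used by Yan et al. We have also not verified a masked window at their fee $\chi=0.2$. For nonlinear projects the reconstruction guarantee is proved outright, but its conversion into value remains conditional on Definition 4.2. Unknown coefficients and kernels that vanish at lag zero are left open.

## Appendix A. Reconstruction of the log

### A.1 Preliminary estimates

For $\Delta\le1$ and $\delta\in[0,1]$,

$$\frac\Delta4\log\frac1\Delta\le\psi\le2\sqrt\Delta,\qquad \frac{\Delta}{(1+\rho)^2}\le\psi^2\le\frac{C\Delta}{3+\rho},\qquad \frac{\psi\delta^2}{\Delta}=\frac{\rho\log(3+\rho)}{1+\rho}.\tag{3}$$

The first pair of bounds holds because $\psi$ decreases in $\rho\in[0,\Delta^{-1/2}]$. The others follow directly from the definition.

For a Lipschitz function $\varphi$ and a log $h$ on $[0,t]$, integration by parts gives

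$$\int_{[0,t]}\varphi(t-s)\,dh^j_s=\varphi(0)h^j_t+\int_0^t\varphi'(t-s)h^j_s\,ds.\tag{4}$$

Set $\Xi_t=1+|N_t|+\sup_{s\le t}(|X_s|+|R_s|)$ and $\Xi=\Xi_T$. Since $L_t\le C(1+|N_{t-}|)$, the count $|N|$ is dominated by a linear birth process with immigration. The Gronwall and Burkholder–Davis–Gundy inequalities then bound every moment of $\Xi$, uniformly over controls.

Define $H_k$ as $\widehat H_k$ with $N$ in place of $\widehat N$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_k}]$.

**Lemma A.1 (One-step prediction).** *Under Assumption 3.1(i), every grid policy satisfies*

$$|\mathbb E_kY_k-F_k(H_k)|\le C\Xi_{t_k}\sqrt\Delta.$$

*Proof.* Condition on $\mathcal F_{t_k}$. An incident or handoff occurs in step $k$ with probability at most $C\Xi_{t_k}\Delta$. Otherwise $(X,R)$ agrees with the solution $(X',R')$ obtained by deleting these events from the step.

In that solution, the total intensity stays within $C\Xi_{t_k}\Delta$ of $\bar\mu+\ell_kH_k$, and $(X',R')$ moves by at most $C\Xi_{t_k}\sqrt\Delta$ in $L^2$. By the Lipschitz bounds and Itô's isometry, the increment of $X'$ is within $C\Xi_{t_k}\Delta$ in $L^2$ of

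$$\sigma_k(W^\circ_{t_{k+1}}-W^\circ_{t_k})+\gamma(\bar\mu+\ell_kH_k)(W^{\rm AI}_{t_{k+1}}-W^{\rm AI}_{t_k}).$$

After division by $\sqrt\Delta$, this Gaussian variable has mean cosine $F_k(H_k)$. The claim follows because cosine is bounded and Lipschitz. ∎

### A.2 Proof of Theorem 4.1

Let $B_k=N^A_{t_k}-\widehat N^A_{t_k}$ be the backlog, and put $\iota=1/(24(1+q))$. Let $\tau$ be the first grid time $t_k\le T$ at which

$$B_k<0,\qquad D_{t_k}>\Delta^{1/3},\qquad\text{or}\qquad \Xi_{t_k}>\Delta^{-\iota},$$

with $\tau=\infty$ if there is none. Before $\tau$, we have $\widehat N\le N$ componentwise. By (3), a cycle that starts before $\tau$ lasts at most

$$C(1+n)^{2q}\psi\le C\min\{\Xi,\Delta^{-\iota}\}^{2q}\psi.\tag{5}$$

In particular it has at most $C\Delta^{-7/12}$ steps.

**Step 1: exponential moments of the score.** Let $t_k<\tau$. The state counts agree at $t_k$, so (4) gives

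$$|H_k-\widehat H_k-\varphi_A(0)B_k|\le CD_{t_k}.$$

The functions $F_k$ are uniformly Lipschitz. Lemma A.1 therefore yields

$$|\mathbb E_kY_k-F_k(\widehat H_k+\varphi_A(0)B_k)|\le\mathfrak b:=C\Delta^{1/3}.$$

If $B_k\ge1$, then (1) and the monotonicity of $F_k$ give $\mathbb E_kY_k\le F_k(\widehat H_k)-4z_k+\mathfrak b$. Since $|Y_k|\le1$, Hoeffding's lemma gives $\mathbb E_k\exp(\pm z_k(Y_k-\mathbb E_kY_k))\le\exp(z_k^2/2)$. Using $z_k\mathfrak b\le(z_k^2+\mathfrak b^2)/2$, we obtain

$$
\begin{aligned}
\mathbb E_k\exp(\xi_k)&\le\exp(\mathfrak b^2/2-z_k^2)&&\text{if }B_k=0,\\
\mathbb E_k\exp(-\xi_k)&\le\exp(\mathfrak b^2/2)&&\text{if }B_k\ge1.
\end{aligned}\tag{6}
$$

Because $\mathfrak b^2\Delta^{-7/12}\to0$, the product of the factors $\exp(\mathfrak b^2/2)$ over a cycle is at most $2$ for small $\Delta$.

**Step 2: needless probes.** Call step $k$ *clean* if $t_k<\tau$ and $B_k=0$. Consider a cycle that starts before $\tau$, and condition on the information at its start. The backlog cannot decrease before the cycle ends, so the clean steps form an initial segment of the cycle.

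For $0\le j\le m_n'$, let $A_j$ be the event that the first $m_n+j$ steps take place, are clean, and leave a score of at least $-2$. We have $z_k\ge\omega_n\delta$ when watching and $z_k\ge\omega_n/2$ when probing. Iterating (6) and applying Markov's inequality bounds the conditional probability of $A_j$ by

$$2\exp\big(2-\omega_n^2m_n\delta^2-\omega_n^2j/4\big)\le C(1+\rho)^{-2}\exp(-\omega_n^2j/4).\tag{7}$$

The last inequality is immediate for $\rho\le1$. For $\rho\ge1$, (3) gives $\omega_n^2m_n\delta^2\ge2\log(3+\rho)$.

Let $Q_l$ count the clean probing steps in cycle $l$, and let $\mathcal F^l$ be the information at its start. For a cycle starting before $\tau$, we have $\{Q_l>j\}\subset A_j$, and hence

$$\mathbb E[Q_l^2\mid\mathcal F^l]\le C(1+\rho)^{-2}\omega_n^{-4}.$$

Later cycles have $Q_l=0$. Each cycle lasts at least $\psi$ unless a state incident or the horizon ends it, so there are at most $C\Xi/\psi$ cycles. By (3),

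$$\sum_l\mathbb E[Q_l\mid\mathcal F^l]\le\sum_l\mathbb E[Q_l^2\mid\mathcal F^l]\le C\Xi^{4q+1}\psi/\Delta.$$

The variables $Q_l-\mathbb E[Q_l\mid\mathcal F^l]$ are martingale differences. Their orthogonality gives

$$\mathbb E\Big[\Big(\Delta\sum_lQ_l\Big)^2\Big]\le C\psi^2+C\Delta\psi\le C\psi^2.\tag{8}$$

**Step 3: detection delay.** Call a cycle *loaded* if it starts before $\tau$ with positive backlog. Call it a *miss* if it is loaded and is dismissed no later than $\tau$.

In a loaded cycle, consider $\exp(-\text{score}-j\mathfrak b^2/2)$ after $j$ steps, stopped at $\tau$ or at the end of the cycle. By (6) this is a nonnegative supermartingale starting from $1$. A miss takes it above $\exp(2)/2$, so a miss has conditional probability at most $2\exp(-2)<1/3$.

Let $K$ be the number of loaded cycles. Every loaded cycle except possibly the last ends before $\tau$, and it either is a miss or increases $|\widehat N|$. Thus at most $|N_T|+1\le\Xi$ loaded cycles are not misses. The Azuma–Hoeffding inequality gives

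$$\mathbb P(K\ge j)\le\mathbb P(\Xi>j/3)+\exp(-2j/9).$$

All moments of $K$ are therefore uniformly bounded.

If $N^A>\widehat N^A$ at some time in a cycle that starts before $\tau$, then that cycle is loaded or contains an action incident. By (5), these cycles have total duration at most $C(K+\Xi)\Xi^{2q}\psi$. They contain every probing step that starts before $\tau$ and is not clean.

Also, $N^A-\widehat N^A\le\Xi$, and each state incident is recorded within time $\Delta$. Consequently, both $D_{\tau\wedge T}$ and the duration of those probing steps are at most $\psi Z$, where

$$Z=C(K+\Xi)\Xi^{2q+1}$$

has uniformly bounded moments of every order.

**Step 4: removal of the stopping time.** If the backlog is negative at $\tau$, an incident was declared at $\tau$ after a clean step. The whole cycle was then clean, so its event $A_{m_n'}$ occurred. By (7), this has probability at most $C\Delta^3$ per cycle, and there are at most $T/\Delta$ cycles.

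The other two causes of stopping have total probability at most

$$\mathbb P(\psi Z>\Delta^{1/3})+\mathbb P(\Xi>\Delta^{-\iota})\le C\Delta^2,$$

by $\psi\le2\sqrt\Delta$ and Markov's inequality with high moments. Hence $\mathbb P(\tau\le T)\le C\Delta^2\le C\psi^2$.

On $\{\tau\le T\}$ we have $D\wedge T+\Theta\le2T$. On its complement, $D+\Theta\le2\psi Z+\Delta\sum_lQ_l$. Together with (8), this proves the theorem. ∎

## Appendix B. From reconstruction to value

### B.1 The full-information problem for affine projects

Impose Assumptions 3.1(i) and 3.2, and let $p$ solve $p'=\beta p-f_0$ with $p(T)=g_0$. Apply Itô's formula to $p(t)X_t$ and compensate the jumps. This gives $J(\pi)=p(0)X_0+\mathbb E\int_0^T\mathfrak r\,dt$, where

$$\mathfrak r=p(t)\alpha-c_i(\alpha,\bar e)-\frac\eta2\big(\sigma(\alpha)^2+\gamma(L)^2\big)-k_S(t)\lambda^S-\frac\kappa2\nu^2-\chi\nu$$

and $k_S(t)=p(t)\mathbb E[M^S]+\frac\eta2\mathbb E[(M^S)^2]$.

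Here $\mathfrak r$ and $\lambda^j$ are functions of $(t,i,h;u)$, with every point of $h$ contributing. By (4), they are $C$-Lipschitz for $d$ on comparable logs. For fixed $h$ they are $C(1+|h|)$-Lipschitz in $t$. Given a function $v(t,i,h)$, put

$$\mathcal H^v=\mathfrak r+\sum_j\lambda^j\big[v(t,i,h+(t,j))-v(t,i,h)\big]+\nu\big[v(t,1-i,h)-v(t,i,h)\big].\tag{9}$$

**Lemma B.1 (Verification).** *There is a function $v$ with $-\partial_tv=\max_u\mathcal H^v$ and $v(T,\cdot)=0$. It satisfies $|\mathcal H^v|\le C(1+|h|)^2$, and $\mathcal H^v$ is a regular Hamiltonian with $q'=3$ and $L_X=L_R=0$.*

*Proof.* Choose $\Lambda$ so that $|\mathfrak r|$ and $L+\nu$ are at most $\Lambda_n=\Lambda(1+n)$ when $|h|=n$. Define

$$\bar v(t,n)=(1+n)\exp(2\Lambda(T-t)),$$

$$(\mathcal Tv)(t,i,h)=\int_t^T\exp(-\Lambda_n(s-t))\,\big\{\max_u\mathcal H^v+\Lambda_nv\big\}(s,i,h)\,ds.$$

The expression $\mathcal H^v+\Lambda_nv$ is $\mathfrak r$ plus a combination of values of $v$. The weights $\lambda^S,\lambda^A,\nu,\Lambda_n-L-\nu$ are nonnegative and sum to $\Lambda_n$. Thus $\mathcal T$ is monotone.

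If $|v|\le\bar v$, the term in braces is bounded in absolute value by

$$\Lambda_n+\Lambda_n\bar v(s,n+1)\le(\Lambda_n+2\Lambda)\bar v(s,n).$$

Integration gives $|\mathcal Tv|\le\bar v$. Differentiation gives $|\partial_t\mathcal Tv|\le C(1+n)^2$.

Suppose also that $|v(t,i,h)-v(t,i,h')|\le C_1\bar v(t,n)d(h,h')$ for comparable logs. Adding a common point leaves $d$ unchanged. The terms in braces at $h$ and $h'$ therefore differ by at most

$$\big(C_1\Lambda(n+2)+C_2\big)\,\bar v(s,n)\,d(h,h').$$

Here $C_2$ accounts for the changes in $\mathfrak r$ and in the weights, and does not depend on $C_1$. With $C_1=C_2/\Lambda$, the first factor equals $C_1(\Lambda_n+2\Lambda)$. Hence $\mathcal Tv$ obeys the same Lipschitz bound.

The iterates of $\mathcal T$ started from $-\bar v$ increase and retain these bounds. Increasing limits commute with suprema and integrals, so their limit $v$ is a fixed point. It is Lipschitz in $t$ and $h$, and differentiating $v=\mathcal Tv$ gives the stated equation. Substituting the bounds on $v$ into (9) gives the growth bound and Definition 4.2(iii).

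Finally, apply the compensation formula to $v(t,I_t,N|_{[0,t]})$. The moments of $N$ ensure integrability, and we obtain

$$J(\pi)=p(0)X_0+v(0,I_0,\emptyset)-\mathbb E\int_0^T\mathcal G\,dt.$$

A Borel maximizer of $\mathcal H^v$ defines a control, constructed from one event to the next, for which $\mathcal G=0$. This identifies $V$ and proves (2). ∎

### B.2 Proof of Theorem 4.3

Run Algorithm 1, proposing a Borel maximizer of

$$u\mapsto\mathcal H(t_k,I_{t_k},X_{t_k},\widehat R_k,\widehat N|_{[0,t_k]};u).$$

The resulting policy is blind. At all times, $\mathcal G\le C\Xi^{q'}$.

Consider a time $t\in(t_k,t_{k+1})$ in a watching step with $I_t=I_{t_k}$ and $N_t=\widehat N_t$. The true and estimated logs are comparable, at distance at most $D$. The gap is at most twice the uniform difference between the true and estimated Hamiltonians, so

$$\mathcal G\le2L_R|R_t-\widehat R_k|+C\Xi^{q'}\big(L_X|X_t-X_{t_k}|+\Delta+D\wedge T\big).$$

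We replaced $D$ by $D\wedge T$ using the preceding bound on $\mathcal G$.

The remaining times have measure at most $\Theta+D\wedge T+\Delta S$. Here $S$ is the number of handoffs, which is dominated by a Poisson variable of mean $\bar\nu T$. The dynamics also give $\mathbb E[|X_t-X_{t_k}|^2+|R_t-R_{t_k}|^2]\le C\Delta$. Part (a) now follows from (2), the Cauchy–Schwarz inequality and Theorem 4.1.

The blind bound in (b) follows from (a) and Lemma B.1. For the logged bound, repeat the argument without probing and with $\widehat N_t=N_{t_k}$ on $[t_k,t_{k+1})$. Then $\Theta=0$ and $D\le\Delta|N_T|$. ∎

## Appendix C. Proof of Theorem 4.5

Fix a blind policy $\pi$.

### C.1 Reduction to Gaussian samples

Call the points of $\Pi^j$ below height $\mu_j$ *baseline points*. They are incidents under every policy. Take $\Lambda$ from Lemma B.1. Let $\mathcal E$ be the event that, up to time $T_1$, the incident measures have no other points below height $\Lambda(n_0+2)$, and $\Pi^{\rm sw}$ has no points below $\bar\nu$.

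This event has probability at least $c$. It is independent of the baseline points, their marks, the Brownian motions and the seed. If $\mathcal E$ occurs and there are at most $n_0+1$ baseline points up to $T_1$, then these are exactly the incidents and the regime stays Human.

Condition on $\mathcal E$, on a baseline log $h\in\mathcal B$ up to $T_0$, on its marks, and on the seed. We retain two continuations on $(T_0,T_1]$.

- There is no baseline point. This has probability $\exp(-\bar\mu(T_1-T_0))$. Denote the law of the samples up to $T_1$ by $\mathbb P_\infty$.
- There is exactly one baseline point, of type $A$, at time $s$. This has density $\mu_A\exp(-\bar\mu(T_1-T_0))$. Denote the law by $\mathbb P_s$.

By (2) and $\mathcal G\ge0$, it suffices to bound the following quantity from below, uniformly in the conditioning:

$$G=\mathbb E_\infty\int_{T_0}^{T_1}\mathcal G(t,0,h;\pi_t)\,dt+\int_{T_0}^{T_1}\mathbb E_s\int_s^{T_1}\mathcal G(t,0,h+(s,A);\pi_t)\,dt\,ds.$$

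Only the samples of $X$ distinguish the two laws. Given the earlier samples, $X_{t_{k+1}}$ is Gaussian with the same mean under both laws. Its variance is

$$\int_{t_k}^{t_{k+1}}\exp(-2\beta(t_{k+1}-t))\big(\sigma(a_k)^2+\gamma(L_t)^2\big)\,dt.$$

Both variances lie in $[c\Delta,C\Delta]$, and they differ by at most $C(1-e_k)\Delta$. The conditional Kullback–Leibler divergence of $\mathbb P_s$ from $\mathbb P_\infty$ in step $k$ therefore satisfies

$$\mathrm{KL}_k\le C(1-e_k)^2.\tag{10}$$

It vanishes if $t_{k+1}\le s$ or if $\gamma$ is constant.

### C.2 Decomposition into blocks

Let $m\ge1$ be an integer such that $w=m\Delta\le w_0:=\min\{1,(T_1-T_0)/4\}$. The window contains at least $(T_1-T_0)/(8w)$ disjoint blocks of $2m$ consecutive steps.

Fix a block and a time $s$ in its first half. Let $\mathfrak g_k$ be the average of $\mathcal G(t,0,h;u_k)$ over step $k$. For steps in the second half, define $\mathfrak g_k^s$ in the same way with $h+(s,A)$. Both are functions of $O_0,\dots,O_k$, and (W) gives $\mathfrak g_k+\mathfrak g_k^s\ge2\vartheta$. Put

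$$\Gamma(s)=\Delta\sum_{k\in\text{block}}\mathbb E_\infty\mathfrak g_k+w\Delta\sum_{k\in\text{second half}}\mathbb E_s\mathfrak g_k^s.$$

Each block contributes to $G$ at least the average of $\Gamma$ over its first half. Thus a uniform bound $\Gamma(s)\ge cw^2$ implies $G\ge cw$.

### C.3 Parts (a) and (b)

Let $\mathcal A$ be the event that $\sum_{k\in\text{block}}\mathfrak g_k\ge\vartheta$. On its complement, $\mathfrak g_k^s\ge\vartheta$ throughout the second half. Hence

$$\Gamma(s)\ge\vartheta\big[\Delta\,\mathbb P_\infty(\mathcal A)+w^2\,\mathbb P_s(\mathcal A^c)\big].\tag{11}$$

Let $k^*$ be the first step of the block at which the running sum of the $\mathfrak g_k$ reaches $\vartheta$, or the last step if it never does. This is a stopping index, and $O_0,\dots,O_{k^*}$ determine $\mathcal A$.

Under (M), the steps of the block before $k^*$ satisfy $\sum(1-\delta-e_k)^2<1$. They therefore satisfy $\sum(1-e_k)^2\le4m\delta^2+2$. By (10) and the chain rule, the stopped samples have divergence $\mathrm{KL}\le C(1+m\delta^2)$. Data processing gives

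$$\mathbb P_s(\mathcal A)\log\frac1{\mathbb P_\infty(\mathcal A)}\le\mathrm{KL}+\log2.$$

So, for some constant $C_3\ge1$, either $\mathbb P_s(\mathcal A^c)\ge1/2$ or $\mathbb P_\infty(\mathcal A)\ge\exp(-C_3(1+m\delta^2))$.

Choose $m=\lceil\psi/(C_3\Delta)\rceil$. Then $w\asymp\psi$, and $w\le w_0$ for small $\Delta$. By (3),

$$\Delta\exp(-C_3(1+m\delta^2))\ge c\Delta\exp(-\psi\delta^2/\Delta)\ge\frac{c\Delta}{3+\rho}\ge c\psi^2.$$

In either case (11) gives $\Gamma(s)\ge cw^2$. This proves (b).

Without (M), inequality (10) still gives $\mathrm{KL}\le Cm$. The same argument applies with $1$ in place of $\delta$ in the divergence bound and in the choice of $m$. It yields $G\ge c\psi(\Delta,1)\ge c\Delta\log(1/\Delta)$, which proves (a).

### C.4 Parts (c) and (d)

Take $m=\lfloor\min\{w_0/\Delta,\delta^{-2}\}\rfloor$ in (c), and $m=\lfloor w_0/\Delta\rfloor$ in (d). In both cases the samples up to the end of the block have divergence at most $C$.

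The inequality $\int\min(d\mathbb P_s,d\mathbb P_\infty)\ge\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, Lemma 2.6) then gives $\mathbb E_\infty\mathfrak g_k+\mathbb E_s\mathfrak g_k^s\ge c$ for every step in the second half. Since $w\le1$, it follows that $\Gamma(s)\ge cw^2$. Finally, $w\asymp\min\{1,\Delta/\delta^2\}$ in (c) and $w\asymp1$ in (d). ∎

## Appendix D. The explicit example

### D.1 Choice of parameters

| Parameter | Value | Parameter | Value |
|---|---|---|---|
| $(T,\bar\nu,\varepsilon)$ | $(8,4,0.01)$ | $(\eta,\kappa)$ | $(50,0.3)$ |
| $(f_0,g_0,\beta)$ | $(0.1,1.2,0.18)$ | $(\mu_S,\mu_A)$ | $(0.35,0.25)$ |
| $\sigma(a)$ | $0.16+0.04a$ | $\gamma(L)$ | $0.1+1.1L/(1+L)$ |
| $c_0(a,e)$ | $3.25+0.75a^2+1.25e^2$ | $c_1(a,e)$ | $1.5+a^2$ |
| $\phi_{SS}(t),\phi_{AA}(t)$ | $0.4(1+2t)^{-3/2}$ | $\phi_{SA}(t),\phi_{AS}(t)$ | $0.1(1+2t)^{-3/2}$ |
| $M^S$ | uniform on $[0.1,0.45]$ | $(M^A,\theta_0,\varsigma)$ | $(0.6,2,0)$ |

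The recommender is $a^*(t)=(p(t)-0.32)/2.08$, the affine optimum in Appendix B.2 of Yan et al. Assumptions 3.1 and 3.2 hold.

### D.2 Proof of Theorem 4.6

We compare running rewards at time $T$ for the logs

$$h_*=\{(T-0.4,S)\},\qquad h_*'=h_*+(T,A).$$

Write $\bar r_i(h)=\max_u\mathfrak r(T,i,h;u)$. This maximum is attained at $\nu=0$.

Set $y=1.8^{-3/2}\in(0.414,0.415)$ and $\mathcal Q(L)=25\gamma(L)^2$. The derivative $\mathcal Q'(L)=55\gamma(L)/(1+L)^2$ decreases on $[0.6,\infty)$, and $11<\mathcal Q'(0.6)<11.012$. Also, $2.475<k_S(T)<2.476$.

**Step 1: maximal effort is optimal at $h_*$.** With $\ell=1-\bar e$, the incident-related cost is

$$\mathcal R(\ell)=\mathcal Q(0.6+0.5y\ell)+k_S(T)(0.35+0.4y\ell).$$

Since $\gamma$ increases, $\mathcal Q'(0.6+0.5y\ell)\ge11(1+0.13\ell)^{-2}\ge11(1-0.26\ell)$. It follows that

$$2.68-0.6\ell\le\mathcal R'(\ell)\le2.7\qquad(0\le\ell\le1).$$

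In Human mode, therefore, $\partial_e\mathfrak r=\mathcal R'(1-e)-2.5e\ge0.18$.

**Step 2: the AI is preferred at $h_*$.** The action-dependent reward is $0.88a-0.79a^2$ in Human mode and $0.88a-1.04a^2$ in AI mode. Here $R=0$, so the AI maximizes its expression. The two maxima differ by $0.88^2(1/3.16-1/4.16)<0.06$.

The AI saves $1.75$ in fixed cost, and $\mathcal R(0.99)\le\mathcal R(1-e)+2.7e$ for every $e\in[0,1]$. Thus

$$\bar r_1(h_*)-\bar r_0(h_*)\ge\min_{0\le e\le1}(1.69+1.25e^2-2.7e)=0.24.$$

**Step 3: the human is preferred at $h_*'$.** Total excitation is now $0.5(1+y)$. Let the human copy the AI's action and choose $e=1/2$, which is feasible for every $\delta\le1/2$. Then $L<0.96$ in Human mode and $L>1.29$ in AI mode. The action cost and the $\lambda^S$ term also favor the human. Since $\mathcal Q(1.29)-\mathcal Q(0.96)>2.7$,

$$\bar r_1(h_*')-\bar r_0(h_*')\le1.75+0.3125-2.7<-0.6.$$

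**Step 4: the window.** For small $\zeta>0$, set $T_0=T-2\zeta$ and $T_1=T-\zeta$. Let $\mathcal B$ consist of the logs whose only point is a state incident in $[T-0.4-\zeta,T-0.4]$. All error terms below are uniform in $\delta\le1/2$ and $\chi\in[0,1]$.

By Lemma B.1, $v=O(\zeta)$ on $[T_0,T]$ for logs of size at most three. By (9), $\mathcal H=\mathfrak r+O(\zeta)$ there for logs of size at most two. Integrating the equation for $v$ gives, for $h\in\mathcal B$ and $T_0\le s\le t\le T$,

$$
\begin{aligned}
v(t,i,h)&=(T-t)\big(\bar r_i(h_*)+O(\zeta)\big),\\
v(t,i,h+(s,A))&=(T-t)\big(\bar r_i(h_*')+O(\zeta)\big).
\end{aligned}
$$

Since $\gamma$ is smooth, differentiating (9) in $e$ also gives

$$\partial_e\mathcal H(t,0,h;u)=\partial_e\mathfrak r(T,0,h_*;u)+O(\zeta).$$

Fix $\zeta$ sufficiently small. For $t\le T_1$, Steps 1–3 now give

$$\partial_e\mathcal H(t,0,h;u)\ge0.1,\qquad v(t,1,h)-v(t,0,h)\ge0.2\zeta,$$

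$$v(t,1,h+(s,A))-v(t,0,h+(s,A))\le0.$$

The first inequality gives $\mathcal G(t,0,h;u)\ge0.1(1-\delta-e)$. This implies (M) for any $\vartheta\le0.1$.

Take $\chi_0=0.1\zeta$. The control $\nu$ enters $\mathcal H$ only through

$$\nu\big(v(t,1,\cdot)-v(t,0,\cdot)-\chi\big)-0.15\nu^2.$$

Its maximizer on $[0,4]$ is some $\nu^*\ge\zeta/3$ at $h$, and is $0$ at $h+(s,A)$. By strong concavity, the two gaps sum to at least

$$0.15\big((\nu-\nu^*)^2+\nu^2\big)\ge\zeta^2/120.$$

So (W) and (M) hold with $\vartheta=\zeta^2/240$, for every $\delta\in[0,1/2]$.

Theorems 4.3(b) and 4.5(b) now give $c\psi\le V-V^{\rm blind}_\Delta\le C\psi$ and $V-V^{\rm log}_\Delta\le C\Delta$. By (3), $\psi/\Delta\to\infty$ uniformly in $\delta$. Subtracting the logged loss therefore preserves the lower bound for small $\Delta$. ∎
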